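# The Smallest Networks Broken by Potential-Based Connectivity Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attractive feedback between single integrator agents can stretch a link beyond the communication range $R$, even if no external input is applied and all links start with length at most $\tilde R<R$. We ask how large a network must be for this to happen. For a positive, continuous, nondecreasing gain $r$, let $\varphi(s)=r(s)s$ and
$$Q=\frac{\varphi(R)(R-\tilde R)}{\max_{0\le s\le \tilde R}\varphi(s)(\tilde R-s)}.$$
In every dimension more than $Q/3$ edges are needed, and $(1+o(1))Q$ edges suffice as $R/\tilde R\to\infty$. For $R\ge2\tilde R$ we also determine the least number of agents, up to a factor that depends only on $r(2\tilde R)/r(\tilde R/2)$. For linear consensus, the worst-case growth factor of the longest edge is $(\frac12+o(1))\sqrt M$ on graphs with at most $M$ edges, and has order $N^{2/3}$ on graphs with at most $N$ agents.

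## 1. Introduction

Mobile agents with a limited communication range have to keep their links short while they coordinate [14]. Pulling each agent towards its neighbors does not ensure this, since two groups may contract and tear the link between them. This is known from simulations of linear consensus [11], [6].

A standard remedy is to derive the feedback from edge potentials and to show that the total energy is too small to break an edge [11], [12]. Boskos and Dimarogonas [3] developed this argument for a general nondecreasing gain and bounded free inputs, and combined it with invariance of a ball, and later of a smooth convex domain [4]. For a graph with $M$ edges and edge potential $P$, they require in [3] that the initial edge lengths be at most $\tilde R$, where
$$MP(\tilde R)\le P(R).\tag{1.1}$$
They use (1.1) to compare a linear and a nonlinear controller, for which it allows $\tilde R/R$ of order $M^{-1/2}$ and $M^{-1/3}$, respectively. Related work includes bounded controllers based on navigation functions [8], and recent certificates for a tracking protocol based on the norm of the initial disagreement [13]. These results give sufficient conditions, and we know of no matching necessary ones for the feedback laws of [3].

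Condition (1.1) guards against the transfer of all the energy of the network into one edge. It is natural to ask whether dissipative dynamics can do anything of this kind. We therefore fix the gain and look for the smallest network in which the feedback alone breaks a link.

For $R\ge2\tilde R$ and every gain admitted in [3], we show that the least number of edges equals the quantity $Q$ of the abstract up to absolute constants. The two bounds are within a factor $3+o(1)$ as $R/\tilde R\to\infty$. Hence the factor $M$ in (1.1) is real, but the energy $P(R)$ is the wrong quantity to compare it with. What matters is the tension $\varphi(R)$, and (1.1) can underestimate the admissible number of edges by an arbitrarily large factor. For linear feedback we obtain the asymptotically exact constant.

When $N$ agents are counted instead of edges, the substitution $M\le N^2/2$ gives the wrong exponents. For the two controllers of [3], the largest ratio $\tilde R/R$ that is safe on all graphs without inputs has order $N^{-2/3}$ and $N^{-1/2}$, whereas (1.1) yields $N^{-1}$ and $N^{-2/3}$. Our necessary conditions concern only this class of feedback laws, and not, for instance, circumcenter algorithms [2].

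The proofs use the classical regularizing estimate for convex gradient flows [5], [1], and the packing argument that bounds the diameter of a graph through its minimum degree [9]. Our examples are related to the parallel paths on which an electrical flow overloads one edge by a factor of order $\sqrt M$ [7]. They are also related to the layered graphs behind the bound $\min\{M^{1/2},N^{2/3}\}$ for unit capacity flow algorithms [10].

Section 2 fixes the setting. Section 3 bounds the edge lengths in terms of $M$ and of $N$, and extends the bounds to free inputs. Section 4 constructs networks that lose a link and proves the main theorem. Section 5 concludes, and the Appendix proves four auxiliary facts.

## 2. Preliminaries and Notation

### 2.1. Notation

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $a_+:=\max\{a,0\}$. The relation $a\asymp b$ means that $a/b$ lies between two positive absolute constants.

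Throughout, $\mathcal G$ is a fixed simple undirected graph on $N\ge2$ agents, with edge set $\mathcal E$, $M=|\mathcal E|$, and neighbor sets $\mathcal N_i$. Its Laplacian $L(\mathcal G)$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_N$. We orient each edge $e=\{i,j\}$ arbitrarily and set $\Delta_ex:=x_i-x_j$ for $x=(x_1,\dots,x_N)\in\mathbb R^{Nn}$. The largest edge length is $|\Delta x|_\infty:=\max_e|\Delta_ex|$.

### 2.2. Problem Statement

We study the closed loop system of [3],
$$\dot x_i=-\sum_{j\in\mathcal N_i}r(|x_i-x_j|)(x_i-x_j)+v_i,\qquad x_i\in\mathbb R^n,\tag{2.1}$$
with bounded measurable inputs $v_i$. Given $0<\tilde R<R$, we adopt the two hypotheses used there.

**(P)** The gain $r:[0,\infty)\to(0,\infty)$ is continuous and nondecreasing.

**(ICH)** The graph $\mathcal G$ is connected and $|\Delta x(0)|_\infty\le\tilde R$.

A *network* consists of a graph, a dimension $n$ and an initial state satisfying (ICH). It *fails* if the solution of (2.1) with $v=0$ has $|\Delta x(t)|_\infty>R$ for some $t$. For given $r,\tilde R,R$, we want to find the least number $M^*$ of edges and the least number $N^*$ of agents of a failing network.

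### 2.3. Potential Functions

The *tension* $\varphi(s):=r(|s|)s$ is an odd increasing homeomorphism of $\mathbb R$. Define
$$P(\rho):=\int_0^\rho\varphi(s)\,ds,\qquad V(x):=\sum_{e\in\mathcal E}P(|\Delta_ex|).$$
Then $V$ is nonnegative, convex and continuously differentiable, and (2.1) reads $\dot x=-\nabla V(x)+v$. Moreover,
$$\langle\nabla V(x),z\rangle=\sum_e r(|\Delta_ex|)\langle\Delta_ex,\Delta_ez\rangle.\tag{2.2}$$
Our results involve the constants
$$A:=\max_{0\le s\le\tilde R}\varphi(s)(\tilde R-s),\qquad Q:=\frac{\varphi(R)(R-\tilde R)}{A},\qquad\gamma:=\frac R{\tilde R}.$$
While $P(\tilde R)$ is the area under the graph of $\varphi$ on $[0,\tilde R]$, the constant $A$ is the area of the largest axis-parallel rectangle in that region.

The following properties of convex gradient flows are classical [5], [1].

**Fact I.** System (2.1) has a unique solution on $[0,\infty)$. For $v=0$, the distance between two solutions is nonincreasing, and for all $z\in\mathbb R^{Nn}$ and $t\ge0$,
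$$t^2|\nabla V(x(t))|^2+|x(t)-z|^2\le|x(0)-z|^2+2t\big(V(z)-V(x(t))\big).\tag{2.3}$$

## 3. Connectivity Analysis

We first bound the edge lengths in terms of the number of edges.

**Proposition 3.1.** *Assume (P), (ICH) and $v=0$. For every $t\ge0$, the length $\rho:=|\Delta x(t)|_\infty$ satisfies*
$$\varphi(\rho)(\rho-\tilde R)\le3MA.\tag{3.1}$$
*If $r$ is constant, then $\rho\le\frac12(1+\sqrt M)\tilde R$.*

*Proof.* Let $x^0:=x(0)$. We may assume $t>0$.

**Step 1: A bound valid in every configuration.** By (2.2) and (ICH), every $z\in\mathbb R^{Nn}$ satisfies
$$\langle\nabla V(z),z-x^0\rangle\ge\sum_e\varphi(|\Delta_ez|)(|\Delta_ez|-\tilde R)\ge-MA,\tag{3.2}$$
since each summand is at least $-A$. Taking $z=x(t)$ and separating a longest edge, we get
$$\varphi(\rho)(\rho-\tilde R)\le(M-1)A+\langle\nabla V(x(t)),x(t)-x^0\rangle.\tag{3.3}$$

**Step 2: Estimate of the last term in (3.3).** Let $z^\theta:=x^0+\theta(x(t)-x^0)$ for $0<\theta\le1$. By (3.2),
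$$\frac d{d\theta}V(z^\theta)=\frac1\theta\langle\nabla V(z^\theta),z^\theta-x^0\rangle\ge-\frac{MA}\theta .$$
Hence $V(z^{1/3})-V(x(t))\le MA\ln3$. Set $g:=|\nabla V(x(t))|$ and $D:=|x(t)-x^0|$. The distances of $z^{1/3}$ from $x^0$ and $x(t)$ are $D/3$ and $2D/3$, so (2.3) gives
$$\frac{2}{\sqrt3}\,tgD\le t^2g^2+\frac{D^2}3\le2tMA\ln3 .$$
Thus $gD\le\sqrt3\,(\ln3)MA\le2MA$, and (3.1) follows from (3.3).

**Step 3: Constant gain.** In this case $\nabla V(x)=Bx$ with $B=r\,L(\mathcal G)\otimes I_n$. The last term of (3.3) is $\langle x^0,Be^{-tB}(e^{-tB}-I)x^0\rangle$, which is nonpositive because $B$ is symmetric and positive semidefinite. Since $A=r\tilde R^2/4$, we obtain $\rho(\rho-\tilde R)\le(M-1)\tilde R^2/4$, that is, $(2\rho-\tilde R)^2\le M\tilde R^2$. ∎

For dense graphs, (3.1) can be improved by a full power of $\rho$. The proof compares the solution with a configuration in which the dense parts of the graph have been collapsed.

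**Proposition 3.2.** *Assume (P), (ICH) and $v=0$. If $\rho:=|\Delta x(T)|_\infty\ge2\tilde R$ at some time $T$, then*
$$\varphi(\rho)(\rho-\tilde R)^2\le57\,N^2\,r(2\tilde R)\,\tilde R^3.\tag{3.4}$$

*Proof.* Replacing $x$ by $x/\tilde R$ and $r(s)$ by $r(\tilde Rs)$, we may assume $\tilde R=1$. Put $\beta:=r(2)$ and note that $T>0$. We use two facts.

**Fact II.** For every real $\kappa>0$ there is $z\in\mathbb R^{Nn}$ such that $|\Delta z|_\infty\le1$, $|z_i-x_i(0)|\le3N/\kappa$ for all $i$, and each agent lies on at most $\kappa$ edges with $\Delta_ez\ne0$.

**Fact III.** Let $q\in\{3,4\}$ and $a,b\in\mathbb R^n$. There are a symmetric matrix $H$ and a number $h\ge0$ with
$$|a|^{q-2}a-|b|^{q-2}b=H(a-b),\qquad hI\preceq H\preceq(q-1)hI,\qquad h\le\tfrac12\big(|a|^{q-2}+|b|^{q-2}\big).$$
For $q=3$ we also have $h\ge|a-b|/4$.

Choose $\kappa$ by $\kappa^3=64N^2/(3\beta T)$ and set $\mu:=N/\kappa$, so that
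$$\beta\kappa T=\tfrac{64}3\mu^2.\tag{3.5}$$
Take $z$ from Fact II and let $\xi(t):=x(t)-z$. Then $|\xi_i(0)|\le3\mu$ for all $i$.

**Step 1: Edgewise estimates.** For $q\in\{3,4\}$, (2.2) and Fact III give, at any time,
$$S_q:=\sum_i\big\langle\nabla_{x_i}V(x),|\xi_i|^{q-2}\xi_i\big\rangle=\sum_eS_{q,e},\qquad S_{q,e}:=r(|y|)\langle y,H(y-\zeta)\rangle .$$
Here $e=\{i,j\}$, $y=\Delta_ex$, $\zeta=\Delta_ez$, and $H,h$ correspond to $(a,b)=(\xi_i,\xi_j)$. With $\|y\|_H^2:=\langle y,Hy\rangle$ we have
$$\langle y,H(y-\zeta)\rangle=\|y-\tfrac12\zeta\|_H^2-\tfrac14\|\zeta\|_H^2=\tfrac12\big(\|y\|_H^2-\|\zeta\|_H^2+\|y-\zeta\|_H^2\big).$$
Since $|\zeta|\le1$, it follows that
$$S_{q,e}\ge-\frac{q-1}4\,r(|y|)\,h,\qquad S_{q,e}\ge\frac12\,r(|y|)\,h\,\big(|y|^2-(q-1)\big).\tag{3.6}$$
In particular, $S_{q,e}$ can be negative only if $\zeta\ne0$ and $|y|<2$, and then $r(|y|)\le\beta$. Summing the first bound of (3.6) over these edges, and using Facts II and III, we get
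$$\sum_e(-S_{q,e})_+\le\frac{q-1}8\,\beta\kappa\sum_i|\xi_i|^{q-2}.\tag{3.7}$$

**Step 2: Bounds on displacement and velocity.** Define $Y\ge0$ by $NY^2=\sum_i|\xi_i|^4$. By Hölder's inequality, $\sum_i|\xi_i|^2\le NY$ and $\sum_i|\xi_i|\le N\sqrt Y$. From (3.7) with $q=4$,
$$\frac N4\frac d{dt}Y^2=-S_4\le\frac38\beta\kappa NY .$$
Integrating and using (3.5), we find
$$Y(T)\le9\mu^2+\tfrac34\beta\kappa T=25\mu^2.\tag{3.8}$$
At most $N\kappa/2$ edges have nonzero length in $z$, and $P(1)\le\beta/2$. Hence $V(z)\le N\kappa\beta/4$, and (2.3) yields
$$T^2|\nabla V(x(T))|^2\le9N\mu^2+\tfrac12N\beta\kappa T\le25N\mu^2.\tag{3.9}$$

**Step 3: The longest edge.** At time $T$, the Cauchy–Schwarz inequality with (3.8), (3.9) and (3.5) gives
$$S_3\le|\nabla V(x(T))|\sqrt N\,Y(T)\le\frac{125N\mu^3}T=\frac{375}{64}\beta N^2 .$$
By (3.7) and (3.8), $\sum_e(-S_{3,e})_+\le\frac54\beta\kappa N\mu=\frac54\beta N^2$. Consequently $S_{3,e}\le\frac{455}{64}\beta N^2$ for every edge.

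For an edge of length $\rho\ge2$ we have $h\ge|y-\zeta|/4\ge(\rho-1)/4$ and $\rho^2-2\ge\rho(\rho-1)$. The second bound of (3.6) then gives $S_{3,e}\ge\frac18\varphi(\rho)(\rho-1)^2$. Since $455/8<57$, this proves (3.4). ∎

Both estimates lead to robust connectivity conditions.

**Corollary 3.3.** *Assume (P), (ICH) and $|v_i(t)|\le\delta$ for all $i$ and $t$. Let*
$$\eta:=\frac{\sqrt{2N}\,\delta}{r(0)\lambda_2},\qquad R':=R-\eta .$$
*Then $|\Delta x(t)|_\infty\le R$ for all $t\ge0$, provided that either*

*(a) $R'>\tilde R$ and $3MA\le\varphi(R')(R'-\tilde R)$, or*

*(b) $R'\ge2\tilde R$ and $57N^2r(2\tilde R)\tilde R^3\le\varphi(R')(R'-\tilde R)^2$.*

*Proof.* Let $\bar x$ be the solution with the same initial state and $v=0$. Proposition 3.1 or 3.2 gives $|\Delta\bar x(t)|_\infty\le R'$.

Let $\omega$ be the component of $x-\bar x$ orthogonal to the subspace $\{x_1=\dots=x_N\}$. All values of $\nabla V$ are orthogonal to this subspace. Also, $V(x)-\frac12r(0)\sum_e|\Delta_ex|^2$ is convex, because $(r(s)-r(0))s$ is nonnegative and nondecreasing. Hence, for almost all $t$,
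$$\frac12\frac d{dt}|\omega|^2\le-r(0)\lambda_2|\omega|^2+\sqrt N\,\delta|\omega|.$$
As $\omega(0)=0$, we get $|\omega|\le\eta/\sqrt2$. Therefore $|\Delta_ex-\Delta_e\bar x|\le\sqrt2|\omega|\le\eta$ for every edge. ∎

**Remark 3.4.** Every input bound admitted in [3, Proposition 3.1] satisfies $\delta\le r(0)\tilde R\lambda_2^2/(2\sqrt{N(N-1)\lambda_N})$. Since $\lambda_2\le\lambda_N\le N$, this implies $\eta\le\tilde R$. Such inputs thus cost at most one initial edge length of range. The boundary repulsion of [3] is bounded, so it can be covered by counting it as part of $v$ and enlarging $\delta$.

**Remark 3.5.** Proposition 3.1 also applies to barrier gains, which satisfy (P) on $[0,R)$ and tend to infinity at $R$. Choose $R'\in(\tilde R,R)$ with $\varphi(R')(R'-\tilde R)>3MA$, and make the gain constant beyond $R'$. By (3.1) no edge reaches $R'$, so this modification does not affect the solution. Hence, for $v=0$, every tension stays below
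$$\max\Big\{\varphi\big(\tfrac{R+\tilde R}2\big),\ \frac{6MA}{R-\tilde R}\Big\}.$$
This bound is linear in $M$. For $r(s)=1/(R-s)$, the energy inequality $P(\rho)\le MP(\tilde R)$ only gives a tension bound exponential in $M$.

## 4. Sharpness Analysis

Put $F:=\varphi(R)$. A bundle of $F/\varphi(s)$ parallel edges of length $s$ exerts the tension needed to break a link. About $R/(\tilde R-s)$ such bundles in series, contracting from $\tilde R$ to $s$, provide the required displacement. Optimizing the product of these numbers over $s$ leads to $Q$. Since no agent is fixed, we must also arrange that the contraction opens the link before it drags the far ends inwards.

A *layered network* lies on the real line and consists of two mirror image halves. The right half has layers $\Lambda_0,\dots,\Lambda_K$ of sizes $n_0=1,n_1,\dots,n_K$. The layers $\Lambda_{k-1}$ and $\Lambda_k$ are joined by a bipartite graph with $m_k\ge1$ edges, in which agents of the same layer have equal degrees. Arbitrary edges inside a layer are allowed. The agent of $\Lambda_0$ is joined to its mirror image by the *central edge*, which is a bridge. The agents of $\Lambda_k$ start at $(k+\frac12)d$, where $0<d\le\tilde R$.

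For $v=0$, the vector field of (2.1) is tangent to the subspace of mirror symmetric states that are constant on layers. By uniqueness, $\Lambda_k$ is therefore located at $(k+\frac12)d+p_k(t)$, where
$$n_k\dot p_k=F_{k+1}(p)-F_k(p),\qquad p_k(0)=0,\tag{4.1}$$
with
$$F_0(p):=\varphi(d+2p_0),\qquad F_k(p):=m_k\varphi(d+p_k-p_{k-1})\quad(1\le k\le K),\qquad F_{K+1}:=0 .$$

**Proposition 4.1.** *Assume (P). Consider a layered network and an index $2\le\ell<K$ such that $m_1\le m:=m_2=\dots=m_\ell$ and $m_k\ge m$ for $k>\ell$. Let $s\in(0,d)$ satisfy $m\varphi(s)>F$, and set*
$$N_1:=\sum_{k<\ell}n_k,\qquad N_2:=\sum_{k\ge\ell}n_k,\qquad c_1:=\frac{m\varphi(s)-F}{N_1},\qquad c_2:=\frac{m\varphi(d)}{N_2},$$
$$\sigma:=\Big(\varphi^{-1}\Big(\frac{F+c_1}{m_1}\Big)-d\Big)_+ .$$
*If*
$$\frac{c_1}{c_1+c_2}(\ell-1)(d-s)\ge\frac R2+\sigma,\tag{4.2}$$
*then, with $v=0$, the central edge becomes longer than $R$.*

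*Proof.* Suppose that it does not. Then $F_0(p(t))\le F$ for all $t$, and the following comparison with a uniformly moving profile holds.

**Fact IV.** Let $b_0,\dots,b_K\le0$, $c\in\mathbb R$ and $0\le J\le K$. Put $\tau_0:=F$ and $\tau_k:=F_k(b)$ for $1\le k\le K+1$. Assume that
$$\tau_{k+1}-\tau_k\ge n_kc\qquad(0\le k\le J),$$
and that either $J=K$ or $p_{J+1}(t)\ge b_{J+1}+ct$ on $[0,T]$. Then $p_k(t)\ge b_k+ct$ on $[0,T]$ for all $k\le J$.

We specify a profile $b$ through $\tau_1,\dots,\tau_K$. These numbers determine it up to an additive constant, by
$$b_k-b_{k-1}=y_k-d,\qquad y_k:=\varphi^{-1}(\tau_k/m_k).$$

**Step 1: Layer $\ell$ moves inwards slowly.** Take $\tau_k=m\varphi(d)$ for $1\le k\le\ell$, and $\tau_k=c_2\sum_{j\ge k}n_j$ for $k\ge\ell$. The two formulas agree at $k=\ell$, and $\tau_1>\tau_0$. We have $y_1\ge d$, $y_2=\dots=y_\ell=d$, and $y_k\le d$ for $k>\ell$. The choice $b_1=0$ thus makes all $b_k$ nonpositive and $b_\ell=0$. Fact IV with $J=K$ and $c=-c_2$ gives
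$$p_\ell(t)\ge-c_2t\qquad(t\ge0).\tag{4.3}$$

**Step 2: Layer $0$ moves outwards.** Now take $\tau_k=F+c_1\sum_{j<k}n_j$ for $1\le k\le\ell$, and $\tau_k=0$ for $k>\ell$. All these numbers are at most $m\varphi(s)$, so $y_k\le s$ for $k\ge2$. Also $y_1\le d+\sigma$. The choice $b_0=-\sigma$ makes all $b_k$ nonpositive and $b_\ell\le-(\ell-1)(d-s)$.

Let $T:=(\ell-1)(d-s)/(c_1+c_2)$. By (4.3), $b_\ell+c_1t\le-c_2t\le p_\ell(t)$ on $[0,T]$. Fact IV with $J=\ell-1$ and $c=c_1$, followed by (4.2), gives
$$p_0(T)\ge c_1T-\sigma\ge R/2 .$$
The central edge then has length $d+2p_0(T)>R$, a contradiction. ∎

We can now prove the main result. We call a network a *proximity network* if two agents are neighbors exactly when their initial distance is at most $\tilde R$.

**Theorem 4.2.** *Let $r$ satisfy (P) and let $\gamma=R/\tilde R>1$.*

*(i) The least number of edges of a failing network satisfies*
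$$\frac Q3<M^*\le1044\,\frac{\gamma}{\gamma-1}\,Q .$$

*(ii) As $\gamma\to\infty$, we have $M^*\le(1+o(1))Q$, uniformly in $r$.*

*(iii) If $\gamma\ge2$, the least number of agents satisfies*
$$\frac\gamma{11}\sqrt{\frac{\varphi(R)}{\varphi(2\tilde R)}}\le N^*\le712\,\gamma\sqrt{\frac{\varphi(R)}{\varphi(\tilde R/2)}} .$$

*The upper bounds are realized on a line, by networks that lose a bridge. In (i) and (iii) these are proximity networks.*

*Proof.* **Step 1: Lower bounds.** A failing network reaches an edge length $\rho>R$. Then (3.1) gives $QA<3MA$. If $\gamma\ge2$, then $R-\tilde R\ge R/2$, and (3.4) gives $\gamma^2\varphi(R)\le114N^2\varphi(2\tilde R)$.

**Step 2: Proximity networks.** For $\nu\in\{1,2\}$, let $s\in(0,\tilde R)$ maximize $\varphi(s)(\tilde R-s)^\nu$. Set $a:=\tilde R-s$ and $d:=\tilde R-a/2$. Maximality gives $\varphi(d)\le4\varphi(s)$. Let
$$w:=\Big\lceil\sqrt{2F/\varphi(s)}\Big\rceil,\qquad\ell:=1+\lceil27R/a\rceil,\qquad K:=2\ell .$$
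Since $F>\varphi(s)$ and $R>a$, we have $w\ge2$, $2F\le w^2\varphi(s)\le6F$ and $\ell\le29R/a$.

Take $n_1=\dots=n_K=w$, and join all agents in the same layer or in consecutive layers. As $d<\tilde R<2d$, this is a proximity network. It has $m_1=w$, $m=w^2$ and $N_1\le N_2$. Therefore
$$c_1\ge\frac{m\varphi(s)}{2N_1},\qquad c_2\le\frac{4m\varphi(s)}{N_1}\le8c_1,\qquad c_1\le\frac{5F}{N_1}\le F .$$
The last bound gives $(F+c_1)/m_1\le F$, so $\sigma\le R$. The left side of (4.2) is at least $\frac19\cdot\frac{27R}a\cdot\frac a2=\frac32R$. Hence the network fails.

Its size is
$$N=2+4\ell w\le5\ell w,\qquad M=1+2w+2(2\ell-1)w^2+4\ell\binom w2\le6\ell w^2 .$$
For $\nu=1$ we have $\varphi(s)a=A$, so $M\le1044FR/A$, which proves (i). For $\nu=2$ we have $\varphi(s)a^2\ge\varphi(\tilde R/2)\tilde R^2/4$, so $N\le290\sqrt6\,\gamma\sqrt{F/\varphi(\tilde R/2)}$, which proves (iii).

**Step 3: The asymptotic constant.** Fix $\varepsilon\in(0,1)$. Take $s$ and $a$ as above for $\nu=1$, and put $d:=\tilde R-\varepsilon a$. Then $d-s=(1-\varepsilon)a$ and, by maximality, $\varphi(d)\le\varphi(s)/\varepsilon$. Let
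$$w:=\Big\lceil\sqrt{(1+\varepsilon)F/\varphi(s)}\Big\rceil,\qquad\ell:=1+\Big\lceil\frac{(1+\varepsilon)R}{2(1-\varepsilon)a}\Big\rceil,\qquad K:=\ell+1,$$
$$n_1:=w^2,\qquad n_2=\dots=n_\ell:=w,\qquad n_K:=\lceil2\varepsilon^{-3}\rceil\,w(w+\ell).$$
Join the agent of $\Lambda_0$ to all of $\Lambda_1$. Split $\Lambda_1$ into $w$ groups of size $w$, and join each group to a different agent of $\Lambda_2$. Join consecutive layers among $\Lambda_2,\dots,\Lambda_\ell$ completely. Finally, attach the agents of $\Lambda_K$ as leaves, equally many to each agent of $\Lambda_\ell$.

Then $m_1=\dots=m_\ell=m=w^2\le m_K$. Since $F+c_1\le m\varphi(s)$, we have $\sigma=0$. Furthermore $N_1\le w(w+\ell)\le\varepsilon^3N_2/2$, so
$$c_1\ge\frac{\varepsilon\,m\varphi(s)}{2N_1},\qquad c_2\le\frac{\varepsilon^2m\varphi(s)}{2N_1}\le\varepsilon c_1 .$$
By the choice of $\ell$, condition (4.2) holds and the network fails.

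It has $M=1+2\ell w^2+2n_K$ edges. Property (P) gives $w^2\ge F/\varphi(s)\ge\gamma$, and we also have $\ell\ge\gamma/2$. As $\gamma\to\infty$, the term $n_K$ and the rounding errors are therefore negligible relative to $\ell w^2$, uniformly in $r$. Thus
$$M=(1+o(1))\frac{(1+\varepsilon)^2}{1-\varepsilon}\cdot\frac{FR}A .$$
Since $FR/A=\gamma Q/(\gamma-1)$ and $\varepsilon$ is arbitrary, (ii) follows. ∎

We apply the theorem to the two controllers compared in [3].

**Corollary 4.3.** *The following estimates hold as $\gamma\to\infty$.*

**Case (L).** *For $r\equiv1$,*
$$M^*=(4+o(1))\gamma^2,\qquad N^*\asymp\gamma^{3/2}.$$
*Consequently, for linear consensus without inputs, the supremum of $|\Delta x(t)|_\infty/|\Delta x(0)|_\infty$ is $(\frac12+o(1))\sqrt M$ over connected graphs with at most $M$ edges. It has order $N^{2/3}$ over those with at most $N$ agents.*

**Case (NL).** *For $r(s)=\min\{\max\{1,s/\tilde R\},\gamma\}$,*
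$$(\tfrac43-o(1))\gamma^3\le M^*\le(4+o(1))\gamma^3,\qquad N^*\asymp\gamma^2 .$$

*Proof.* In both cases $A=\tilde R^2/4$ and $\varphi(2\tilde R)\asymp\varphi(\tilde R/2)\asymp\tilde R$. In Case (L) we have $\varphi(R)=\gamma\tilde R$ and $Q=4\gamma(\gamma-1)$, and the last assertion of Proposition 3.1 gives $M^*>(2\gamma-1)^2$. In Case (NL) we have $\varphi(R)=\gamma^2\tilde R$ and $Q=4\gamma^2(\gamma-1)$. The estimates now follow from Theorem 4.2. By scaling, the two suprema in Case (L) exceed $\gamma$ exactly when $M\ge M^*$ and $N\ge N^*$, respectively. ∎

**Remark 4.4.** Condition (1.1) certifies $\gamma^2$ edges in Case (L) and $(2\gamma^3+1)/3$ edges in Case (NL). For these two gains it has the correct order. The advantage of order $M^{1/6}$ in the admissible $\tilde R$, which [3] derives for the nonlinear controller from sufficient conditions, is thus a true worst-case advantage.

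For other gains (1.1) can be far from necessary. Let $r=1$ on $[0,R-\varepsilon]$, and let it rise linearly to a value $r(R)$ that is kept beyond $R$. As $\varepsilon\to0$, the ratio $P(R)/P(\tilde R)$ tends to $\gamma^2$, whereas $M^*>\frac43r(R)\gamma(\gamma-1)$ and $r(R)$ is arbitrary. More generally, for $\gamma\ge2$ the shape of the gain strictly between $\tilde R$ and $R$ affects $M^*$ by at most an absolute factor.

**Remark 4.5.** The coincident initial positions in the examples are inessential. By Fact I, failure persists under small perturbations of the initial state. Such perturbations also preserve (ICH), and in Step 2 the proximity property, because the inequalities on $d$ are strict.

## 5. Conclusions

For every gain satisfying (P) and $R\ge2\tilde R$, we have found the number of edges at which the feedback can first break a link, up to absolute constants. We have also found the number of agents, up to a factor depending on $r(2\tilde R)/r(\tilde R/2)$. Both thresholds are governed by the tension at the communication range, and both orders are reached by proximity networks on a line.

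We have not determined the asymptotic constant of $M^*/Q$ for nonlinear gains, where our bounds are $1/3$ and $1$. The bounds also separate as $\tilde R$ approaches $R$, and the threshold in that regime remains open.

## 6. Appendix

**Proof of Fact I.** Local solutions exist because $\nabla V$ is continuous. By convexity, $\langle\nabla V(x)-\nabla V(x'),x-x'\rangle\ge0$. The distance between two solutions with the same input is therefore nonincreasing, which gives uniqueness. Since $\langle\nabla V(x),x\rangle\ge0$, the norm of a solution grows at most linearly, so solutions are global.

Let $v=0$. Comparing a solution with its time shifts shows that $g(t):=|\dot x(t)|=|\nabla V(x(t))|$ is nonincreasing. By convexity,
$$\frac d{dt}\Big[t\big(V(x)-V(z)\big)+\tfrac12|x-z|^2\Big]=V(x)-V(z)-\langle\nabla V(x),x-z\rangle-tg^2\le-tg^2 .$$
Integrating and using $\int_0^tsg(s)^2ds\ge t^2g(t)^2/2$ gives (2.3). ∎

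**Proof of Fact II.** Call an agent *crowded* if its degree exceeds $\kappa$. Let $S$ be a maximal set of crowded agents with pairwise graph distances at least $3$. Their closed neighborhoods are disjoint, so $|S|\le N/\kappa$. By maximality, each crowded agent is within graph distance $2$ of $S$. Hence, if an edge has a crowded endpoint, both its endpoints lie within graph distance $3$ of one member of $S$.

For $c\in\mathbb R^n$, let $\Pi_c$ be the nearest point projection onto the closed ball of radius $3$ about $c$, and set $\Gamma_c(y):=c+y-\Pi_c(y)$. This map sends the ball to $c$ and moves every point by at most $3$. It is $1$-Lipschitz, by the projection inequality
$$\langle\Pi_c(y)-\Pi_c(y'),y-y'\rangle\ge|\Pi_c(y)-\Pi_c(y')|^2 .$$

Start from $x(0)$. For each $i\in S$ in turn, apply $\Gamma_c$ to all agents, where $c$ is the current position of $i$. Let $z$ be the final configuration. Edge lengths never increase, so the step for $i$ merges all agents within graph distance $3$ of $i$, and these stay merged. Thus an edge with $\Delta_ez\ne0$ has no crowded endpoint. Each agent has moved by at most $3|S|\le3N/\kappa$. ∎

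**Proof of Fact III.** The map $y\mapsto|y|^{q-2}y$ is continuously differentiable. Its Jacobian is symmetric, with eigenvalues between $|y|^{q-2}$ and $(q-1)|y|^{q-2}$. Let $H$ be the mean of this Jacobian over the segment from $b$ to $a$, and let
$$h:=\int_0^1|b+\theta(a-b)|^{q-2}d\theta .$$
The first two assertions follow, and the third holds because the integrand is convex. For $q=3$ and $a\ne b$, projection onto the direction of $a-b$ gives
$$h\ge|a-b|\min_{\alpha\in\mathbb R}\int_0^1|\theta-\alpha|\,d\theta=\frac{|a-b|}4.\qquad∎$$

**Proof of Fact IV.** Put $f_k:=b_k+ct-p_k$, $e_k:=(f_k)_+$ and $G_k:=\tau_k-F_k(p)$. By (4.1), the hypothesis on the $\tau_k$ and summation by parts,
$$\frac12\frac d{dt}\sum_{k=0}^Jn_ke_k^2\le\sum_{k=0}^Je_k(G_{k+1}-G_k)=e_JG_{J+1}-e_0G_0-\sum_{k=1}^J(e_k-e_{k-1})G_k .$$
We have $G_0\ge0$ because $F_0(p)\le F$. For $1\le k\le K$, the number $G_k$ has the sign of $f_k-f_{k-1}$, since $\varphi$ is increasing. Hence $(e_k-e_{k-1})G_k\ge0$.

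If $J=K$, then $G_{J+1}=0$. Otherwise $e_{J+1}=0$ on $[0,T]$, and the last inequality with $k=J+1$ gives $e_JG_{J+1}\le0$. In both cases $\sum_{k\le J}n_ke_k^2$ is nonincreasing on $[0,T]$. It vanishes at $t=0$, and therefore on the whole interval. ∎
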